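# Limits to strengthening the packing bound for the Pallet Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pallet Loading Problem (PLP) asks how many identical boxes can be packed orthogonally into a rectangular pallet. Letchford and Amaral found that a linear programming bound, the packing bound, was nearly always optimal in their experiments, and suggested combining it with ideas of Nelissen. We study a hierarchy of such combinations. At level $r$, one may enumerate the integer values of the variables of Isermann's relaxation free of charge, branch into $2^r$ subproblems, and apply level $r$ of the sum-of-squares hierarchy to each. For all $g$ and $r$, we construct an instance with optimum $n=O(gr^3(g+r)^3)$ on which the resulting bound is at least $n+g$. Thus an error of $\Omega(n^{1/7})$ boxes can survive $\Omega(n^{1/7})$ levels. Even for boxes of aspect ratio below 4, proving optimality can take $\Omega(n^{1/6})$ levels.

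*Keywords:* Packing; Pallet loading; Lift-and-project; Branch-and-bound

## 1. Introduction

An instance of the Pallet Loading Problem (PLP) consists of positive integers $L\ge W\ge a\ge b$. One must place as many $a\times b$ boxes as possible on an $L\times W$ pallet, without overlap and with their sides parallel to those of the pallet. We write $n$ for the optimum.

Letchford and Amaral (2001) proved that the *packing bound*, which comes from a set packing formulation, dominates the area, Barnes and Isermann bounds. It was optimal on all but ten of their 4276 test instances. They asked whether its error is always at most one, and whether a stronger bound could be built from it and the bound of Nelissen (1993). Later computational work was also encouraging. Alvarez-Valdes et al. (2005) built a branch-and-cut algorithm on the set packing formulation. Martins and Dell (2008) determined the optimum to within one box for every equivalence class with area ratio below 101.

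This paper shows that a wide class of strengthenings of the packing bound can be far from optimal. We define a bound $C_r$ which uses three devices together:

- the integrality of the variables on which the Isermann and Nelissen bounds operate;
- a search tree with $2^r$ leaves;
- level $r$ of the sum-of-squares, or Lasserre, hierarchy.

Our main result, Theorem 4, gives for all positive integers $g$ and $r$ an instance with

$$a<4gb,\qquad n=O\big(gr^3(g+r)^3\big),\qquad C_r\ge n+g.$$

So the error is unbounded for the packing bound and for every fixed level above it. It remains unbounded when the level grows like a small power of $n$.

Large gaps are known for related problems. The configuration relaxation of bin packing has an unbounded additive gap (OpenAI, 2026; Doron-Arad, 2026). The clique relaxation for general families of rectangles has gap ratios approaching $5/2$ (Ajwani et al., 2026). These constructions choose many item sizes or positions, whereas a PLP instance offers only four numbers. We know of no earlier lower bounds for lift-and-project hierarchies on the PLP.

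Our proof rests on the degree lower bound of Grigoriev (2001) for the parity constraints of Tseitin (1968). The new ingredient is a way to express those constraints on an empty rectangular pallet. To each orientation of a cubic graph we assign a packing, which depends on the orientation only locally and loses $g$ boxes for each vertex of odd in-degree. Such a vertex always exists, but a low level of the hierarchy cannot detect this.

Section 2 defines the bounds and Section 3 compares them. Section 4 presents the instances and their packings, and Section 5 proves the main result. Section 6 contains concluding remarks.

## 2. Upper bounding procedures

### 2.1. The packing bound

We take the pallet to be $[0,L]\times[0,W]$ and, as usual, give the boxes integer co-ordinates. A box is *horizontal* if its side of length $a$ is parallel to the side of length $L$, and *vertical* otherwise. We write $H$ and $V$ for the numbers of boxes of each kind in a packing.

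For each possible placement $B$ of a box, let $X_B$ be 1 if $B$ is used and 0 otherwise. The PLP is to maximize $H+V=\sum_BX_B$ subject to

$$\sum_{B\supseteq q}X_B\le1\quad\text{for each unit square } q. \tag{1}$$

The packing bound is the value of the linear programming (LP) relaxation, rounded down.

### 2.2. The Isermann and Nelissen bounds

Divide the pallet into $W$ *rows* of unit height, and also into $L$ *columns* of unit width. A row has *content* $(i,j)$ if it meets $i$ horizontal and $j$ vertical boxes. Then $ia+jb\le L$, that is, $(i,j)$ is a *feasible partition* of $L$. A column has content $(i,j)$ if it meets $i$ vertical and $j$ horizontal boxes, and this is a feasible partition of $W$.

Let $\sigma_{ijs}$ and $\pi_{ijs}$ be the 0–1 variables which say that row $s$, respectively column $s$, has content $(i,j)$. Put $x_{ij}=\sum_s\sigma_{ijs}$ and $y_{ij}=\sum_s\pi_{ijs}$. Every packing satisfies

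$$\begin{aligned}
&\textstyle\sum x_{ij}=W,\qquad \sum i\,x_{ij}=bH,\qquad \sum j\,x_{ij}=aV,\\
&\textstyle\sum y_{ij}=L,\qquad\ \sum i\,y_{ij}=bV,\qquad \sum j\,y_{ij}=aH.
\end{aligned}\tag{2}$$

The bound of Isermann (1987) maximizes $H+V$ over the non-negative real solutions of (2), and rounds down. Nelissen (1993, 1995) tightens it by adding structural constraints and narrowing the range of each variable. Letchford and Amaral (2001) used fractional versions of $\sigma$ and $\pi$ to link (1) with (2).

We call the variables $X_B$, $\sigma_{ijs}$ and $\pi_{ijs}$ the *indicators* of a packing, and the vector $Q=(H,V,x,y)$ its *profile*.

### 2.3. The lifted bounds

Write $f\equiv f'$ if two polynomials in the indicators agree on every packing. For $r\ge1$, consider the numbers $u$ for which

$$u-H-V\equiv\sum_if_i^2, \tag{3}$$

where the $f_i$ are real polynomials of degree at most $r$ in the $X_B$. The *lifted bound* $S_r$ is the infimum of these numbers, rounded down. This is the form of the sum-of-squares hierarchy studied by Gouveia et al. (2010).

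On a packing, each $X_B$, each $1-X_B$ and each slack in (1) is 0 or 1. Any product of these therefore equals its own square. It follows that, up to a constant shift in the level, $S_r$ dominates the Sherali–Adams and Lasserre bounds for (1), and hence the Lovász–Schrijver bounds. See Laurent (2003) for these hierarchies.

### 2.4. The combined bounds

Let $Q^*=(H^*,V^*,x^*,y^*)$ be an integer vector. An *$r$-refutation* of $Q^*$ is a binary tree with at most $2^r$ leaves, each of whose inner nodes branches on the value of an indicator. At each leaf there must be an identity

$$-1\equiv\sum_if_i^2+\sum_jq_j\ell_j. \tag{4}$$

Here the equations $\ell_j=0$ are the components of $Q-Q^*=0$ and the branching decisions leading to the leaf. The $f_i$ and $q_j$ are polynomials in the indicators, of degree at most $r$ and $2r$, respectively.

The *combined bound* $C_r$ is the largest value of $H^*+V^*$ over the integer vectors with no $r$-refutation. It is non-increasing in $r$.

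The definition is deliberately generous. Each candidate profile gets its own tree, and any identity valid for all packings may be used without proof. In particular, every $Q^*$ which violates (2) or has a negative entry is refuted at level 1. We regard $C_r$ as one precise form of the combination suggested by Letchford and Amaral. We do not claim that it captures all of Nelissen's structural constraints.

## 3. Dominance relations

An instance $(L',W',a',b')$ is a *relaxation* of $(L,W,a,b)$ if every feasible partition of $L$ is one of $L'$, and likewise for $W$ and $W'$. Equivalent instances are relaxations of each other.

**Theorem 1.** *For every $r\ge1$ we have $n\le C_r\le S_r$, and $S_r$ is at most the packing bound. Passing to a relaxation of the instance cannot decrease $S_r$.*

**Proof.** The profile of a packing has no refutation, because that packing would violate (4) at one of the leaves. So $n\le C_r$.

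If $H^*+V^*>S_r$, then (3) holds for some $u<H^*+V^*$. Thus

$$u-H^*-V^*\equiv\sum_if_i^2+(H-H^*)+(V-V^*),$$

which after scaling is a refutation with one leaf. So $C_r\le S_r$.

If $\mu$ is an optimal solution to the dual of the packing LP, then

$$\sum_q\mu_q-\sum_BX_B=\sum_q\mu_q\Big(1-\sum_{B\supseteq q}X_B\Big)+\sum_B\Big(\sum_{q\subseteq B}\mu_q-1\Big)X_B.$$

The right-hand side is a non-negative combination of linear functions which equal their own squares. Hence $S_1$, and so $S_r$, is at most the packing bound.

Finally, given a relaxation, define

$$\psi(z)=\max\{ia'+jb' : ia+jb\le z,\ i,j\in\mathbb Z_{\ge0}\}.$$

This function is non-decreasing. It satisfies $\psi(z+a)\ge\psi(z)+a'$ and $\psi(z+b)\ge\psi(z)+b'$, as well as $\psi(L)\le L'$ and $\psi(W)\le W'$. Applying $\psi$ to the co-ordinates of each bottom-left corner therefore turns a packing into an equally large packing for the relaxation. Each variable of the new packing is a sum of variables $X_B$ of the old one. By substitution, an identity (3) for the relaxation yields one for the original instance. □

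The next result shows how many levels are enough. It uses a standard dynamic programming argument (compare Bienstock and Ozbay, 2004).

**Theorem 2.** *If $r\ge2\lfloor W/b\rfloor$, and in particular if $r\ge\sqrt{8an/b}$, then $S_r=n$.*

**Proof.** Let $A_s$ be the set of boxes meeting column $s$, with $A_0=\emptyset$. Let $F_s(A)$ be the largest number of boxes lying wholly to the right of column $s$ in a packing with $A_s=A$. For every packing,

$$n-H-V=\sum_{s=1}^L\big(F_{s-1}(A_{s-1})-|A_s\setminus A_{s-1}|-F_s(A_s)\big).$$

Each term is non-negative, as one sees by replacing the boxes to the right of column $s$ with a best possible set. Each term depends only on $A_{s-1}\cup A_s$, which has at most $2\lfloor W/b\rfloor$ members. By Möbius inversion, its square root agrees on all packings with a polynomial of at most that degree. This gives (3) with $u=n$.

The second condition implies the first, because $n\ge\lfloor W/a\rfloor\lfloor W/b\rfloor\ge (b/2a)\lfloor W/b\rfloor^2$. □

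## 4. A family of difficult instances

Fix a positive integer $g$, and put $m=2g$ and $p=4g$.

**Instance $I(g,k,b)$.** The integers $k$ and $b$ must satisfy

$$k\ge m,\qquad b\ge p(k^2+k+1),\qquad (b+k)\bmod p=m. \tag{5}$$

The other dimensions are

$$a=pb-2,\qquad L=b^2-2k,\qquad W=(kp+m)b-2k.$$

Since $L=ka+(b-kp)b$ and $W=ka+mb$, both sides are perfect partitions. That is, each can be filled exactly by box sides.

### 4.1. Packings from walks

For $c=0,\dots,k$, *lane* $c$ is the strip $[0,L]\times[ca,\,ca+mb]$. The $k$ strips between consecutive lanes are *bands*. A lane and an adjacent band together have height $a$. A *stack* is an $a\times mb$ block of $m$ horizontal boxes, so it has the height of a lane.

We think of the length of the pallet as time, divided into *slots* $0,\dots,b-1$. A *visit* to a lane has an integer start $t$ and an integer end $t'\ge t+p$. It occupies slots $t,\dots,t'-1$, and its *duration* is $t'-t$. A *walk* is a sequence of visits obeying three rules.

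1. The first visit starts at 0, the last ends at $b$, and consecutive visits are to adjacent lanes.
2. Exactly one visit to each lane is designated *tight*, and its duration is $kp$. Once this visit is over, the lane is called *shifted*.
3. A step from a shifted lane to an unshifted lane is a *climb*. If a visit ends at $t'$, the next one starts at $t'-1$ after a climb, and at $t'$ otherwise.

Each slot is thus occupied by one visit or, at a climb, by two visits to adjacent lanes.

A walk determines a set of boxes as follows. Put $\phi_c(t)=tb$ for times $t$ up to the start of the tight visit to lane $c$. Put $\phi_c(t)=tb-2k$ from the end of that visit onwards.

- A visit to lane $c$ from $t$ to $t'$ has *extent* $[\phi_c(t),\phi_c(t')]$. Place $\lfloor(t'-t)/p\rfloor$ stacks side by side in the lane, starting at the left end of the extent. They fit, because $a<pb$ and a tight visit has an extent of length $kpb-2k=ka$.
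- For each slot $\tau$ not occupied by a visit to lane $c$, place a vertical box over the interval $[\phi_c(\tau),\phi_c(\tau+1)]$. It covers lane $c$ and the adjacent band on the side where the walk is during slot $\tau$.

For each lane, these extents and intervals partition $[0,L]$.

**Lemma 1.** *The boxes of a walk form a packing. If the walk has exactly $k$ climbs, then each band meets exactly $b-1$ boxes, and*

$$V=k(b-1),\qquad H=(b+k-R)/2,$$

*where $R$ is the sum, over all visits, of the remainder of the duration modulo $p$.*

**Proof.** No two boxes overlap within a lane, so consider the band between lanes $c$ and $c+1$. In a given slot, it receives a box from lane $c$ if the walk is entirely above it. It receives a box from lane $c+1$ if the walk is entirely below it. It receives no box if the walk is climbing across it.

Since $2k<b$, two of these boxes can overlap only if they come from different lanes and from consecutive slots $\tau$ and $\tau+1$. In that case the walk steps across the band at time $\tau+1$, and the step is not a climb. The earlier box comes from the lane being entered, and the later box from the lane being left. They overlap only if the lane being left is shifted and the lane being entered is not. That would make the step a climb, so there is no overlap.

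The number of boxes meeting a band is $b$ minus the number of climbs across it. It is at most $b-1$, because $L<b^2$. If there are $k$ climbs in total, it therefore equals $b-1$ for every band. The durations then add up to $b+k$, so there are $(b+k-R)/p$ stacks of $m=p/2$ boxes each. □

### 4.2. The optimum

The upper bound below refines the counting by residue classes which underlies the bounds of Barnett and Kynch (1967) and Barnes (1979).

**Theorem 3.** *The optimum of $I(g,k,b)$ is*

$$n=k(b-1)+(b+k)/2-g. \tag{6}$$

**Proof.** Make tight visits to lanes $0,1,\dots,k$ in turn, and finish with a visit to lane $k-1$. There are $k$ climbs. The last visit has duration $b+k-(k+1)kp$, which by (5) is at least $p$ and has remainder $m$. By Lemma 1, this packing attains (6).

Now take any packing. By applying the map $\psi$ from Theorem 1 with $a'=a$ and $b'=b$, we may assume that all box co-ordinates have the form

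$$ia+jb=(ip+j)b-2i.$$

Here $0\le 2i<b$, since $i\le L/a<b/3$.

For $0\le u<b$ and $0\le w<kp+m$, mark the unit square whose bottom-left corner is $(ub,wb)$, and call it $(u,w)$. A box side running from $Ub-2i$ to $U'b-2i'$ contains $[ub,ub+1]$ exactly when $U\le u<U'$. Hence each box covers exactly $p$ marked squares, and they are consecutive in the direction of its long side.

Call an uncovered marked square a *hole*. Multiplying the right-hand side of (6) by $p$ gives $b(kp+m)-m(k+m)$. It therefore suffices to find $m(k+m)$ holes.

Call $w$ *short* if $w\bmod p\ge m$. A residue class of short values has $k$ members, and any other class has $k+1$.

*Case 1: for some short $w$, none of the squares $(u,w)$ is a hole.* Suppose these squares are covered by $i$ horizontal and $j$ vertical boxes. Then $ip+j=b$, and the boxes have total length $b^2-2i\le L$. Hence $i\ge k$. So there are at least $kp$ values of $u$ for which a horizontal box covers $(u,w)$.

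Each such $u$ has a hole $(u,w')$. Otherwise, the same calculation across the pallet would give at least $k$ vertical boxes covering marked squares with first index $u$. They would cover all $k$ such squares in the residue class of $w$, including $(u,w)$, which is impossible. Thus there are at least $kp=2mk\ge m(k+m)$ holes.

*Case 2: every short $w$ has a hole.* Let $h_\xi$ count the holes with $w\bmod p=\xi$. For $0\le\xi<m$ we have $h_{\xi+m}\ge k$.

A vertical box covers one marked square in each class, and a horizontal box covers $0$ or $p$. Modulo $p$, therefore, $h_\xi$ is congruent to $(k+1)b-V$ and $h_{\xi+m}$ to $kb-V$. By (5), the non-negative integers $h_\xi$ and $h_{\xi+m}-k$ differ by an odd multiple of $m$. It follows that $h_\xi+h_{\xi+m}\ge k+m$. Summing over $\xi$ completes the proof. □

### 4.3. Packings from orientations

Let $G$ be a cubic graph on the vertices $1,\dots,N$, where $N\bmod4=2$. Its number of edges, $M=3N/2$, is odd. Put

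$$Z=2N+m+3,\qquad k=N+MZ.$$

Divide lanes $N+1,\dots,k$ into $M$ *zones* of $Z$ consecutive lanes, one zone for each edge. Within a zone, we number the lanes locally from $0$ to $Z-1$.

We encode an orientation of $G$ by a vector $\omega\in\{-1,1\}^M$. Let $d_v$ be the in-degree of vertex $v$. Let $o_v$ be 1 if $d_v$ is odd and 0 otherwise.

For each $\omega$ we define a walk. It consists of an opening sweep, one round for each vertex, and a closing sweep.

*Opening sweep.* Visit lanes $k,k-1,\dots,1$. In each zone, the visit to local lane $N+1$ is tight.

*Round $v$, for $v=1,\dots,N$.* Go up through lanes $0,\dots,k-1$, and then down through lanes $k,\dots,1$. At the start of each passage through the zone of an edge $e$, the shifted lanes of that zone form an interval $[\alpha,\beta]$. The tight visits of the passage are as follows.

- Going up, the visit to $\alpha-1$ is tight. If $e$ is directed towards $v$, so are the visits to $\beta+1,\dots,\beta+m$.
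- Going down, the visit to $\beta+1$ is tight.

*Closing sweep.* Visit lanes $0,\dots,k$. The visit to each lane not yet shifted is tight.

The rounds do keep the shifted lanes of a zone in one interval. This interval grows from $[N+1,N+1]$ to $[1,Z-2]$, whatever the orientation. In particular, lanes $0,\dots,N$ and the end lanes of each zone stay unshifted until the closing sweep. The walk has three further properties.

(a) It never steps from an unshifted lane to a shifted one. This is because it always shifts the lane just before an interval.

(b) Before the closing sweep, each passage through a zone has as many climbs as tight visits. This number is $m+1$ for the upward passage in the round of the head of the edge, and 1 otherwise. In the closing sweep, the climbs are the steps into the tight visits other than the first. Since there are $k+1$ tight visits in all, there are exactly $k$ climbs.

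(c) Exactly $(2N+1)M$ climbs start from a visit which is not tight. There is one for each passage through a zone after the opening sweep, made on leaving the old interval.

It remains to fix the durations. Let $\Delta=(k-1)p-1$, which is odd. Visits which are not tight have duration $p$, with one exception in each round. In round $v$, the downward visit to lane $v$ has duration

$$p+(4-d_v)m\Delta. \tag{7}$$

By (b), round $v$ takes time

$$2kp+(2M+md_v)\Delta+(4-d_v)m\Delta,$$

which does not depend on $\omega$. The two sweeps do not depend on $\omega$ either. All these walks therefore end at the same time, and we choose this time as $b$. Adding the durations and subtracting the $k$ climbs gives

$$b=p\big(k^2+2k(N+1)\big)+(4N-M)m\Delta-k. \tag{8}$$

The inequalities in (5) clearly hold. The congruence holds because $(4N-M)\Delta$ is odd.

We thus obtain a packing $P(\omega)$ of $I(g,k,b)$ for every $\omega$. The duration (7) has remainder $mo_v$ modulo $p$. By Lemma 1 and Theorem 3, this packing has

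$$V=k(b-1),\qquad H+V=n+g-g\sum_vo_v. \tag{9}$$

From now on, we regard the indicators and the profile of $P(\omega)$ as functions of $\omega$. The *degree* of such a function is the degree of its multilinear polynomial.

**Lemma 2.** *Every indicator of $P(\omega)$ has degree at most 8.*

**Proof.** It suffices to evaluate each indicator by inspecting at most eight edges, chosen adaptively.

Consider a slot $\tau$. If it lies in one of the two sweeps, nothing about it depends on $\omega$. Suppose that it lies in round $v$. By (b), the three edges at $v$ determine when the walk enters and leaves each zone in this round. They also determine its visits to lanes $0,\dots,N$. The direction of one further edge $e$ determines the shifted interval in the zone of $e$ at the start of the round. It then determines all visits to that zone in the round, and their extents.

This has two consequences. First, for a given lane, four edges determine its vertical box or its visit in slot $\tau$, including the exact position. Second, four edges determine all the visits occupying $\tau$ and their extents. Indeed, no climb in a round crosses the boundary of a zone, so the first three edges identify the only zone, if any, which must be examined.

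Now consider the column over $[z,z+1]$, and put $\tau=\lfloor z/b\rfloor$. Since $2k<b$, any vertical box or extent meeting this column belongs to slot $\tau$ or $\tau+1$, or to a visit occupying one of them.

Eight edges therefore determine which box, if any, covers a given unit square of a lane. Every box of $P(\omega)$ meets a lane, so this deals with the variables $X_B$.

Eight edges also determine the number $i$ of extents and the number $j$ of stacks which meet the column. Its content is $(k+1-i,\,mj)$, so this deals with the variables $\pi$.

Finally, a row in a band has content $(0,b-1)$ by Lemma 1. The content of a row in a lane depends only on the multiset of durations of the visits to that lane. For lanes $v=1,\dots,N$ it is a function of $d_v$, and for all other lanes it is constant. So three edges determine each variable $\sigma$. □

**Lemma 3.** *There is an integer vector $Q^*$, with $H^*+V^*=n+g$, such that each component of $Q-Q^*$ has the form $\sum_vo_vz_v$. Here $Q$ is the profile of $P(\omega)$, and the $z_v$ are functions of degree at most 3.*

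**Proof.** For $H$ and $V$, this follows from (9).

Next consider $x$. Lanes $1,\dots,N$ all receive the same number of visits. By the last paragraph of the preceding proof, we can write

$$x=x^0+mb\sum_v\rho(d_v),$$

where $x^0$ is a constant integer vector and $\rho(0),\dots,\rho(3)$ are unit vectors. Put

$$\bar\rho(d)=\rho(0)+\tfrac d2\big(\rho(2)-\rho(0)\big).$$

The difference $\rho(d_v)-\bar\rho(d_v)$ has degree at most 3. It vanishes when $d_v$ is even, so multiplying it by $o_v$ does not change it. We may therefore take $x^*=x^0+mb\sum_v\bar\rho(d_v)$. This vector is constant because $\sum_vd_v=M$, and integral because $m$ is even.

Finally consider $y$. By (a), the extents of consecutive visits meet end to end, except at a climb, where they share $b-2k$ columns. A column in only one extent has content $(k,m)$ or $(k,0)$.

At a climb, all the shared columns meet the first stack of the later visit. If the earlier visit is tight, they all meet its last stack too. Otherwise the earlier extent has length $pb=a+2$, and exactly two shared columns miss its stack. By (b) and (c),

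$$y_{k-1,m}=2(2N+1)M,\qquad y_{k-1,m}+y_{k-1,2m}=k(b-2k).$$

These two components are therefore constant.

The equations $\sum jy_{ij}=aH$ and $\sum y_{ij}=L$, together with (9), now show that

$$y_{k,m}+\frac a2\sum_vo_v\qquad\text{and}\qquad y_{k,0}-\frac a2\sum_vo_v$$

are constant. They are integers because $a$ is even, and we take them as $y^*_{k,m}$ and $y^*_{k,0}$. All other components of $y$ are zero. □

## 5. Lower bounds on the error

For a set $A$ of vertices, let $\partial A$ be the set of edges with exactly one end in $A$. Such edge sets are called *cuts*. There is a constant $\eta>0$ such that, for every sufficiently large even $N$, some cubic graph on $N$ vertices satisfies

$$|\partial A|\ge\eta|A|\quad\text{whenever } |A|\le N/2 \tag{10}$$

(Bollobás, 1988). The following lemma is due to Grigoriev (2001); see also Schoenebeck (2008). We include the short proof in our notation.

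**Lemma 4.** *Suppose that $G$ satisfies (10), and that $D$ is a positive integer with $N>8D/\eta$. Then there is a linear functional $E$ on the functions of $\omega$ such that:*

(i) $E[1]=1$;

(ii) $E[f^2]\ge0$ *whenever $f$ has degree at most $D$;*

(iii) $E[o_vf]=0$ *for every vertex $v$, whenever $f$ has degree at most $2D$.*

**Proof.** Write $\omega_F=\prod_{e\in F}\omega_e$ and $\chi_A=\prod_{v\in A}(-1)^{d_v}$. Then $\chi_A=\pm\omega_{\partial A}$, with a sign depending only on $A$. Since $G$ is connected, distinct sets of size below $N/2$ have distinct cuts. We can therefore define $E$ by setting $E[\chi_A]=1$ for all such sets, and $E[\omega_F]=0$ for all remaining monomials. Taking $A=\emptyset$ gives (i).

By (10), every cut with at most $2D$ edges equals $\partial A$ for some $A$ with $|A|<N/4$.

Call two edge sets equivalent if their symmetric difference is a cut. If $f$ has degree at most $D$, we can group its monomials by equivalence class and write

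$$f=\sum_F\omega_F\sum_{|A|<N/4}c_{F,A}\,\chi_A,$$

with one representative $F$ from each class. The functional $E$ vanishes on products of terms from different classes. Also, $E[\chi_A\chi_{A'}]=1$ when $|A|,|A'|<N/4$. Hence

$$E[f^2]=\sum_F\Big(\sum_Ac_{F,A}\Big)^2\ge0.$$

For (iii), note that $o_v=(1-\chi_{\{v\}})/2$, and let $|F|\le2D$. If $F$ is not a cut, then $E$ vanishes on both $\omega_F$ and $\chi_{\{v\}}\omega_F$. Otherwise $\omega_F=\pm\chi_A$ with $|A|<N/4$, and $E[\chi_{\{v\}}\chi_A]=E[\chi_A]=1$. □

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $K$ with the following property. For all positive integers $g$ and $r$, there is a PLP instance with $a<4gb$, whose sides $L$ and $W$ are perfect partitions, such that*

$$n\le Kgr^3(g+r)^3\qquad\text{and}\qquad C_r\ge n+g.$$

*Moreover, the lifted bound $S_r$ of every relaxation of this instance is at least $n+g$.*

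**Proof.** Put $D=24r$. Choose a cubic graph satisfying (10) with $N\bmod4=2$, $N>8D/\eta$ and $N=O(r)$. Take the instance of Section 4.3.

We have $k=O(r(g+r))$. Since $Nm\le k$, (8) gives $b=O(gk^2)$. Then (6) gives $n=O(gk^3)$, as required.

Let $Q^*$ be the vector from Lemma 3, and let $E$ be the functional from Lemma 4. Suppose that $Q^*$ has an $r$-refutation. We evaluate all its polynomials at $P(\omega)$, so that they become functions of $\omega$. By Lemma 2, degrees grow by a factor of at most 8.

We descend the tree, using the familiar strategy of moving to the smaller subtree whenever there is a choice (Pudlák and Impagliazzo, 2000). We maintain a 0–1 function $\Phi$ with $E[\Phi]>0$, starting from $\Phi=1$. At a node which branches on an indicator $Y$, associate the number $E[\Phi Y]$ with the child $Y=1$, and $E[\Phi(1-Y)]$ with the child $Y=0$.

- If both numbers are positive, call the node *free*. Move to a child with at most half of the leaves below the node, and multiply $\Phi$ by $Y$ or $1-Y$ accordingly.
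- Otherwise, move to the child whose number is positive, and leave $\Phi$ unchanged.

We meet at most $r$ free nodes, so $\Phi$ always has degree at most $8r$. The functions $\Phi Y$ and $\Phi(1-Y)$ equal their own squares and have degree at most $8r+8\le D$. The two numbers are therefore non-negative, and their sum is $E[\Phi]>0$. At a node which is not free, one is positive and the other is zero.

Consider the leaf which we reach. We claim that

$$E[\Phi q\ell]=0 \tag{11}$$

for each of its equations $\ell=0$ and each function $q$ of degree at most $16r$.

If $\ell$ is a component of $Q-Q^*$, this follows from Lemma 3 and Lemma 4(iii), because $8r+16r+3\le2D$.

Otherwise $\ell$ comes from a branching decision, and we may take it to be $Y$ or $1-Y$. If the node was free, then $\Phi\ell$ is identically zero. If it was not, let $\Phi'$ be the value of $\Phi$ at that node. Then $E[(\Phi'\ell)^2]=E[\Phi'\ell]=0$. By Lemma 4(ii), the Cauchy–Schwarz inequality holds for functions of degree at most $D$. Since $\Phi q$ has degree at most $24r=D$, we obtain $E[(\Phi'\ell)(\Phi q)]=0$. As $\Phi'\Phi=\Phi$, this proves (11).

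Now multiply the identity (4) at the leaf by $\Phi=\Phi^2$, and apply $E$. Using (11), we find

$$-E[\Phi]=\sum_iE[(\Phi f_i)^2]\ge0,$$

a contradiction. So $Q^*$ has no $r$-refutation, and $C_r\ge H^*+V^*=n+g$. The last assertion follows from Theorem 1. □

**Corollary 1.** *Each of the following holds for an infinite family of PLP instances.*

(i) *For any fixed $r$, $C_r\ge n+\gamma_rn^{1/4}$, where $\gamma_r>0$ depends only on $r$.*

(ii) *For any fixed $g$, $a<4gb$ and $C_r\ge n+g$ for all $r\le\delta_gn^{1/6}$, where $\delta_g>0$ depends only on $g$.*

(iii) *$C_r\ge n+\gamma n^{1/7}$ for all $r\le\gamma n^{1/7}$, where $\gamma>0$ is an absolute constant.*

**Proof.** In Theorem 4, let $g$ grow with $r$ fixed, let $r$ grow with $g$ fixed, and let $g=r$ grow, respectively. Use the fact that $C_r$ is non-increasing in $r$. In each case $n\ge k$ tends to infinity. □

## 6. Conclusions

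We have shown that lifting the packing bound does not give a bound of constant error, even with polynomially many levels. This remains true when lifting is combined with integer profiles and a search tree of size exponential in the level. For boxes with $a<4b$, Theorem 2 and Corollary 1 place the worst-case level needed to prove optimality between $\Omega(n^{1/6})$ and $O(n^{1/2})$. We do not claim that our exponents are best possible.

Our pallets are very large and much longer than they are wide, so the results do not conflict with the good behaviour of the packing bound in practice. We leave open whether some fixed level is exact when both $L/W$ and $a/b$ are bounded.

The optimum of our instances does have a short proof, namely that of Theorem 3. It uses the fact that the number of horizontal boxes in each residue class of marked rows is an integer. Our lower bound does not cover methods which round or branch on such sums, as general Chvátal–Gomory cuts can. These residue-class counts are thus natural candidates for a rounding procedure in the spirit of Nelissen's.
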